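# Equality Testing in Adversarial Environments Without Dispersers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mironov, Naor and Segev showed that two parties with no shared randomness can test the equality of two streamed sets, of size at most $K$ in a universe of size $N$, using sketches of size $\widetilde O(\sqrt K)$ and poly-logarithmic update time and communication. Their proof builds an incremental encoding from dispersers, and its explicit version relies on the construction of Ta-Shma, Umans and Zuckerman.

We give a short proof of their theorem, with all of its stated explicit and non-explicit bounds. The explicit protocol needs only the bound on the number of roots of a polynomial and textbook fast polynomial arithmetic. The non-explicit protocol needs one Chernoff bound, which also yields their non-explicit approximation of the symmetric difference.

Our explicit protocol ends with a local computation of time $\widetilde O(\sqrt K)$, a cost that the theorem does not restrict but the original protocol avoids. A separate elementary construction avoids it too, at the price of a factor $\log(1/\delta)$ in the update time, where $\delta$ is the error probability.

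## 1 Introduction

Two massive sets are easy to compare when their owners share a random hash function that is independent of the sets. The task is harder when whoever chooses the sets knows everything the owners share.

**The adversarial sketch model.** Mironov, Naor and Segev [16] formalized this situation. Alice and Bob each receive a stream of insertions and deletions and maintain a small sketch using private coins. They communicate only after the streams end.

**Incremental encodings.** The equality test of [16] samples an encoding in which distinct sets are far apart and yet each update changes few entries. Constructing such an encoding is the bulk of that proof, and making it explicit uses nearly optimal dispersers [21]. This suggests the following question:

*Does an explicit protocol with fast updates need an incremental encoding at all?*

### 1.1 Our Contributions

We show that it does not, and obtain a short proof of the main theorem of [16].

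**Equality testing.** The whole proof of the following theorem is in Sections 3 and 4.

**Theorem 1.1** ([16, Theorem 1.1])**.** *For all $N$, $K$ and $0<\delta<1$, equality of two sets of size at most $K$ in a universe of size $N$ can be tested in the adversarial sketch model with the following guarantees:*

1. *Perfect completeness: if the two streams lead to the same set, the output is always* `Equal`.
2. *Soundness: otherwise, the output is* `Not Equal` *with probability at least $1-\delta$.*
3. *The costs are those in Table 1.*

| | Non-explicit protocol | Explicit protocol |
|---|---|---|
| Size of sketches | $O\big(\sqrt{K\log N\log(1/\delta)}\big)$ | $\sqrt{K\,\mathrm{polylog}(N)\log(1/\delta)}$ |
| Worst-case update time | $O(\log K\log N)$ | $\mathrm{polylog}(N)$ |
| Communication | $O\big((\log^2K+\log K\log\log N)\log(1/\delta)\big)$ | $\mathrm{polylog}(N)\log(1/\delta)$ |

Table 1: The costs of equality testing.

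**Approximating the size of the symmetric difference.** The same lemmas give the second upper bound of [16].

**Theorem 1.2** (cf. [16, Theorem 1.3])**.** *Let $N,K,\delta$ be as above, let $0<\rho\le1$ be constant, and put $\tau=\log\log K+\log(1/\delta)$. There is a non-explicit protocol whose output lies in $[d,(1+\rho)d]$ with probability greater than $1-\delta$, where $d$ is the size of the symmetric difference. It has sketches of size $O(\sqrt{K\tau\log N})$, update time $O(\log K\log N)$, and communication $O((\log^2K+\log K\log\log N)\tau)$.*

**Computation during the interaction.** Theorem 1.1 does not bound the computation after the streams end. However, [16, footnote 5] notes that in the original protocols it is linear in the communication. Our non-explicit equality test has this property. Our explicit test must first empty a buffer, once, in time $\sqrt{K\log(1/\delta)}\,\mathrm{polylog}(N)$. The following supplement, which is not used for Theorem 1.1, removes that step.

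**Theorem 1.3.** *For all $N,K,\delta$ there is an explicit equality test with the completeness, soundness, sketch size and communication of the explicit protocol in Theorem 1.1, whose computation during the interaction is linear in its communication. Its worst-case update time is $\mathrm{polylog}(N)\log(1/\delta)$.*

Thus the additional property is recovered together with all the explicit bounds whenever $\log(1/\delta)\le\mathrm{polylog}(N)$. This is the range in which the communication bound is poly-logarithmic.

### 1.2 Related Work

The closest work is [16], and we know of no other proof of Theorem 1.1. Cohen and Naor [6] study a related setting with computationally bounded adversaries.

**Sampling.** Comparing a random row of one codeword with a random column of another is a standard simultaneous-message equality test [2, 3]. We take three ideas from [16]: amplifying this test by partitioning the codeword, using one encoding per scale, and scanning the scales to estimate a distance. We prove everything we need about them.

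**Encodings.** Characteristic polynomials are a standard representation of sets [15]. Sparse random parities were used to estimate Hamming distance by Kushilevitz, Ostrovsky and Rabani [13], and we fix them by a union bound in the manner of Newman [17]. The range detectors of [8] are similar. Our non-explicit protocol is therefore a streamlined version of the original one, whereas our explicit protocol takes a different route. Section 6 uses the polynomial hashing of Kautz and Singleton [12], and the idea of trying every splitting point of a string, familiar from work on randomness extraction [18, 19].

**Batched updates.** Kane, Nelson, Porat and Woodruff [11] combined buffering with fast multipoint evaluation. The method has been applied to Reed–Solomon syndromes in [5, 7], and its worst-case form appears in [1, 5]. Fast evaluation of the sums in Lemma 3.3 is classical [10]. Our observation is that this method, applied to just the sampled entries, makes incremental encodings unnecessary for the explicit bounds.

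### 1.3 Overview of Our Techniques

**Relaxation: ignoring update time.** Encode $S$ by the values of $\sum_{x\in S}1/(z-x)$ at $O(K)$ points. Distinct sets disagree at half of the points, so the row-and-column test works with $b\approx\sqrt K$ stored values. The obstacle is that every update changes all $b$ of them.

**The explicit protocol.** A party that stores $b$ values can also afford to store $b$ postponed updates. Applying these updates together is a multipoint evaluation, which takes time nearly linear in $b$. Spreading this work over the next $b$ updates gives poly-logarithmic worst-case time. This replaces the dispersers, the scales and the two-level encoding of [16].

**The non-explicit protocol.** For the sharper bounds we use sparse random binary matrices. One estimate determines the weight of the sum of any small set of columns. Applied to one column it gives fast updates, and applied to many it gives high distance.

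### 1.4 Paper Organization

Section 2 fixes the model. Section 3 presents the encodings and Section 4 proves Theorem 1.1. Sections 5 and 6 prove Theorems 1.2 and 1.3, and Section 7 lists open problems.

## 2 The Adversarial Sketch Model

**Sketch phase.** An adversary who knows the protocol, but does not see the parties' private coins, gives each party a sequence of insertions and deletions over $\mathcal U=\{0,\dots,N-1\}$. The final sets $S_A,S_B$ have size at most $K$, and intermediate sets may have any size. A party's *sketch* is everything it remembers between operations, including coins, buffers and unfinished computations.

**Interaction phase.** The parties then communicate, using only their sketches.

Space and communication are measured in bits, and time in operations on $O(\log N)$-bit words. A non-explicit protocol may consult a fixed public table, as the protocol of [16] consults its graphs. We assume $2\le K\le N$ and $\delta\le1/2$, which amounts to reading the logarithms in Table 1 as at least 1.

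## 3 Two Encoding Schemes

An *encoding* of length $r$ assigns to each $x\in\mathcal U$ a vector $c(x)$ of length $r$ over a field of characteristic two, and maps a set $S$ to $C(S)=\sum_{x\in S}c(x)$. Inserting or deleting $x$ adds $c(x)$, so the result depends only on the final set. Moreover,
$$C(S_A)-C(S_B)=C(S_A\triangle S_B).$$
We write $\mathrm{wt}(v)$ for the *fraction* of nonzero entries of $v$.

### 3.1 An Explicit Encoding

Let $e$ be the least power of three with $2^{2e}\ge17N^2$. Then $\mathbb F=\mathrm{GF}(2)[y]/(y^{2e}+y^e+1)$ is a field [14, Chapter 1]. Its elements have $O(\log N)$ bits, and its arithmetic takes time $\mathrm{polylog}(N)$. Using binary expansions, regard $\mathcal U$ as the first $N$ elements of $\mathbb F$, and call the remaining elements $\gamma_0,\gamma_1,\dots$.

For a list $X$ of elements of $\mathcal U$, possibly with repetitions, define
$$P_X(z)=\prod_{x\in X}(z-x),\qquad R_X(z)=\sum_{x\in X}\frac1{z-x}=\frac{P_X'(z)}{P_X(z)}.$$

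**Lemma 3.1.** *For every nonempty set $D\subseteq\mathcal U$, the function $R_D$ vanishes at fewer than $|D|$ of the points $\gamma_j$.*

**Proof.** The polynomial $P_D'$ has degree less than $|D|$. It is nonzero because the roots of $P_D$ are simple. ∎

We use the standard product-tree and remainder-tree algorithms.

**Fact 3.2** ([9, Sections 8.3 and 10.1])**.** *Over any field, one can deterministically expand a product of at most $b$ linear factors, and evaluate a polynomial of degree at most $b$ at $b$ given points, in $O(b\log^3(2b))$ operations.*

**Lemma 3.3.** *Let $b\le16N$. Given a list $X$ of length at most $b$ and any $b$ of the points $\gamma_j$, the values of $R_X$ at these points can be computed in time and space $b\cdot\mathrm{polylog}(N)$.*

**Proof.** Expand $P_X$, evaluate $P_X$ and $P_X'$ at the points, and divide. No denominator vanishes, since $\gamma_j\notin\mathcal U$. ∎

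### 3.2 A Non-Explicit Encoding

Let $f(u)=(1-2^{-u})/2$. By concavity, $u/4\le f(u)\le u/2$ on $[0,1]$.

**Lemma 3.4.** *Let $0<\epsilon\le1/2$, $k\ge1$ and $r\ge36\epsilon^{-2}k\ln N$. There is a binary encoding $C_k$ of length $r$ such that every set $D$ of size $1\le d\le k$ satisfies*
$$\big|\mathrm{wt}(C_k(D))-f(d/k)\big|\le\epsilon f(d/k).$$

**Proof.** Set each bit of each $c(x)$ to 1 independently with probability $p=f(1/k)$. The bits of $C_k(D)$ are then independent, and each is 1 with probability $(1-(1-2p)^d)/2=f(d/k)\ge d/(4k)$. By the Chernoff bound, $D$ violates the claim with probability at most $2\exp(-\epsilon^2rd/(12k))\le2N^{-3d}$. The sum over all $D$ is at most $\sum_{d\ge1}2N^{-2d}<1$. ∎

## 4 The Equality Testing Protocol

Write $D=S_A\triangle S_B$ and $d=|D|\le2K$.

**The sampling test.** Let $C$ be an encoding of length $r$ with $\sigma$-bit entries, and let $t$ be a parameter. Both $r$ and $t$ are powers of four. Partition the positions, in a fixed way, into $g=\min\{r,t\}$ squares of side $\sqrt{r/g}$.

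1. Before the streams begin, Alice picks an independent uniform row of each square, and Bob an independent uniform column of each square.
2. Each party maintains the chosen entries of the encoding of its set.
3. In the interaction phase, they exchange their choices and the $g$ entries at the intersections.

Each party maintains
$$b=\sqrt{rg}\le\min\{r,\sqrt{rt}\}$$
entries. Together with the chosen indices, these occupy $O(b\sigma)$ bits. The communication is $O(t(\log r+\sigma))$.

**Lemma 4.1.** *Let $\phi=\mathrm{wt}(C(D))$, and let $\hat\phi$ be the fraction of compared entries that differ. Then $\Pr[\hat\phi=0]\le e^{-\phi t}$, and $\Pr[|\hat\phi-\phi|>\epsilon]\le2e^{-2\epsilon^2t}$ for every $\epsilon>0$.*

**Proof.** If $t\ge r$, all entries are compared and $\hat\phi=\phi$. Otherwise there are $t$ independent comparisons, each at a uniform position of its square. Their mismatch probabilities $\phi_j$ average to $\phi$. The first bound is $\prod_j(1-\phi_j)\le e^{-\phi t}$, and the second is Hoeffding's inequality. ∎

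**Proof of Theorem 1.1.** Let $t$ be the least power of four that is at least $16\ln(1/\delta)$. The parties run the sampling test on the encodings specified below, and output `Equal` exactly when no mismatch is found. Completeness is immediate. By Lemma 4.1, soundness follows if, whenever $D\ne\emptyset$, one of the encodings has $\mathrm{wt}(C(D))\ge1/16$.

*The explicit protocol.* Let $r$ be the least power of four that is at least $4K$. Use the single encoding
$$C(S)=\big(R_S(\gamma_0),\dots,R_S(\gamma_{r-1})\big).$$
By Lemma 3.1, $\mathrm{wt}(C(D))\ge1/2$ for $D\neq\emptyset$. The communication is $O(t\log N)$.

It remains to maintain the $b\le r<16N$ chosen entries. A party appends each inserted or deleted element to a buffer $X$. When the buffer holds $b$ elements, the party switches to an empty buffer and starts a *job* that adds $R_X(\gamma_j)$ to each chosen entry $j$. By Lemma 3.3, a job takes time and space at most $T=b\cdot\mathrm{polylog}(N)$.

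The party performs $\lceil T/b\rceil$ steps of the job at each of the next $b$ updates. Each job therefore finishes before the next one starts, and the worst-case update time is $\mathrm{polylog}(N)$ regardless of $\delta$. The sketch consists of the chosen indices and entries, two buffers and the state of one job. Its size is
$$b\cdot\mathrm{polylog}(N)\le\sqrt{Kt}\cdot\mathrm{polylog}(N).$$
Before sending any message, the party finishes its job and processes the remaining buffer. Its entries are then exactly those of the encoding of its final set.

*The non-explicit protocol.* Let the *scales* be $k=1,2,4,\dots$, up to the first power of two that is at least $2K$. For each scale use the encoding $C_k$ of Lemma 3.4 with $\epsilon=1/2$, taking its length $r_k=O(k\log N)$ to be the least admissible power of four.

If $d\ge1$, the least scale $k\ge d$ has $d/k>1/2$, so $\mathrm{wt}(C_k(D))\ge d/(8k)>1/16$.

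Lemma 3.4, applied to $\{x\}$, shows that $C_k(\{x\})$ has at most $r_k/k=O(\log N)$ ones. The public table lists their positions. On an update, a party goes through these positions and flips those that it stores, in constant time each. There are $O(\log K)$ scales, so the update time is $O(\log K\log N)$. The sketch size and the communication are, respectively,
$$\sum_kO\big(\sqrt{r_kt}\big)=O\big(\sqrt{Kt\log N}\big),\qquad \sum_kO(t\log r_k)=O\big(t\log K\,(\log K+\log\log N)\big).$$

Since $t=O(\log(1/\delta))$, both columns of Table 1 follow. ∎

## 5 Symmetric Difference Approximation

**The protocol.** Let $L$ be the number of scales. Run the non-explicit protocol with $\epsilon=\rho/120$, and with $t$ the least power of four that is at least $\epsilon^{-2}\ln(2L/\delta)$. Let $\hat\phi_k$ be the observed fraction of mismatches at scale $k$.

Take the largest scale $k$ with $\hat\phi_k\ge1/8$, and output 0 if there is none. Otherwise, let $u\in[0,1]$ satisfy $f(u)=\min\{\hat\phi_k,1/4\}$, and output $k(u+12\epsilon)$.

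**Proof of Theorem 1.2.** The costs are computed as in Section 4, with $t=O(\tau)$. If $d=0$ the output is 0, so assume $d\ge1$. By Lemmas 3.4 and 4.1, except with probability at most $2Le^{-2\epsilon^2t}<\delta$, we have
$$|\hat\phi_k-f(d/k)|\le2\epsilon\le1/60\qquad\text{for every scale }k\ge d.$$
Assume that this holds. The least scale that is at least $d$ passes the threshold, because $f(1/2)-1/60>1/8$. Hence the selected scale $k$ is at least $d$. It also satisfies $d/(2k)\ge f(d/k)\ge1/8-1/60>1/10$, so $k<5d$.

Since $f(d/k)\le1/4$, we have $|f(u)-f(d/k)|\le2\epsilon$. On $[0,1]$ we have $f'\ge(\ln2)/4>1/6$, so $|u-d/k|\le12\epsilon$. The output therefore lies between $d$ and $d+24\epsilon k\le(1+\rho)d$. ∎

## 6 A Construction Without Buffering

An update can change many entries of a codeword and still be cheap, provided that it changes few in each row and each column. We construct encodings with this property.

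Write the elements of $\mathcal U$ as strings of $n=\lceil\log N\rceil$ bits, and let $x|_i$ be the prefix of $x$ of length $i$. For a string $u$ of length $i\le n$, put $p_u(z)=z^n+\sum_{j=1}^iu_jz^{j-1}$.

Let $q$ be a power of two with $2\le q<8n\sqrt{2K}$. Number the elements of $\mathrm{GF}(q)$ from $0$ to $q-1$. Since $q\le8N^2$, the point $\gamma_\alpha\in\mathbb F$ is defined for every $\alpha\in\mathrm{GF}(q)$. For each such $q$ and each $0\le i\le n$, define a $q\times q$ array over $\mathbb F$ by
$$C_{q,i}(S)[\alpha,\beta]=\sum_{x\in S:\ p_{x|_i}(\alpha)=\beta}\frac1{\gamma_\alpha-x}\qquad(\alpha,\beta\in\mathrm{GF}(q)).$$

**Lemma 6.1.** *For every set $D$ of size $1\le d\le2K$, some pair $(q,i)$ satisfies $\mathrm{wt}(C_{q,i}(D))\ge1/(8n)$.*

**Proof.** As $i$ goes from 0 to $n$, the number $w$ of distinct prefixes of length $i$ in $D$ goes from 1 to $d$, and at most doubles at each step. Choose $i$ with $\sqrt d\le w<2\sqrt d$, and then $q$ with $2nw\le q<4nw$.

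For each of these $w$ prefixes $u$, let $D_u$ be the set of elements of $D$ that extend it. Call a pair $(u,\alpha)$ *bad* if $R_{D_u}(\gamma_\alpha)=0$, or if $p_u(\alpha)=p_v(\alpha)$ for another such prefix $v$. By Lemma 3.1, at most $d\le w^2$ pairs are bad for the first reason. At most $(n-1)w^2$ are bad for the second, since $p_u-p_v$ is nonzero and has degree less than $n$.

At least $wq-nw^2\ge wq/2$ pairs remain. They give distinct positions $(\alpha,p_u(\alpha))$, whose entries are $R_{D_u}(\gamma_\alpha)\ne0$. The weight is thus at least $w/(2q)>1/(8n)$. ∎

**Proof of Theorem 1.3.** Let $t$ be the least power of four that is at least $8n\ln(1/\delta)$. Run the sampling test on all $O(n^2)$ arrays, partitioning each into contiguous subsquares, and output `Equal` if no mismatch is found. Completeness is immediate, and Lemmas 4.1 and 6.1 give soundness. Each array has $O(n^2K)$ entries, which gives the sketch size and the communication.

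Consider an update of $x$, and let $u=x|_i$. In row $\alpha$ it changes only the entry in column $p_u(\alpha)$. In column $\beta$ it changes only the entries indexed by the roots of $p_u-\beta$, a monic polynomial of degree $n$. The field $\mathrm{GF}(q)$ can be constructed deterministically in time $\mathrm{poly}(\log q)$ [20]. In characteristic two, the roots of a degree-$n$ polynomial over it can be found deterministically in time $\mathrm{poly}(n,\log q)$ [4].

Each party holds at most $t$ row or column segments per array, so the update takes time $\mathrm{polylog}(N)\log(1/\delta)$. Nothing is postponed, and the interaction only reads and compares the entries that are sent. ∎

## 7 Concluding Remarks and Open Problems

**Very small error.** When $\log(1/\delta)$ exceeds every power of $\log N$, Section 4 gives the update time of Table 1, and Section 6 gives computation linear in the communication. The explicit protocol of [16] has both at once. We do not know an elementary explicit protocol that does.

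**Explicit approximation.** Dispersers also give an explicit $\mathrm{polylog}(N)$-factor approximation of the symmetric difference in [16]. We have not reproved that result, nor the extensions to multisets and decoding. Can batching give an explicit $(1+\rho)$-approximation with sketches of size $\widetilde O(\sqrt K)$ and poly-logarithmic update time?
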